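# Assessing the Dependence Between the Solution Path and the Residual Variance in Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the solution path of a penalized regression, the model chosen by an information criterion depends only on the residual sum of squares. Conditional selection probabilities are therefore computed from a reference distribution for this sum, as though it were independent of the path. We determine the designs for which this is asymptotically correct when the errors are not normal, with no restriction on the ratio $p/n$. The answer depends on the leverages $h_i$ through $\Lambda=\sum_i h_i(1-h_i)/(n-p)$. For symmetric nonnormal errors satisfying mild regularity conditions, and $n-p\to\infty$, the residual sum of squares is asymptotically independent of the path if and only if $\Lambda\to0$. When $\Lambda\to1$, as in nearly saturated orthogonal designs, the path explains a limiting fraction $(1-1/J)^2$ of its variance, where $J$ is the Fisher information of the standardized errors. The conditional distribution is then asymptotically a scaled noncentral chi-square with random noncentrality, and it degenerates if $J=\infty$. This second result holds for every error distribution with a finite fourth moment.

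**Keywords:** Conditional distribution; Fisher information; Lasso; Leverage; Stein's method

## 1. Introduction

Penalized methods such as the Lasso (Tibshirani 1996) return a path of fitted models, from which an information criterion picks one. Hu, Laber, Barker, and Stefanski (2019) proposed reporting the probability that each model is picked, given the path and the design. They showed that the only randomness left after conditioning is in the residual sum of squares $R$ of the full model. With normal errors, $R$ is independent of the path. For other errors they used a normal reference distribution, motivated by a joint limit theorem for fixed $p$ and a marginal one for $p=o(\sqrt n)$. We ask for which designs the path carries no information about $R$, and what happens when it does.

Our interest is in designs for which $p/n$ need not be small. We give a condition on the hat matrix that is necessary and sufficient for asymptotic independence. When it fails, no nonrandom reference distribution gives correct selection probabilities uniformly over criteria, not even the exact marginal distribution of $R$. We also find the conditional distribution at the opposite extreme of high leverage, where it depends on the errors only through their variance and Fisher information. The path is equivalent to the least squares estimator, so these results also describe how far the classical independence of $\hat\beta$ and $\hat\sigma^2$ extends beyond normal errors.

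Three lines of work are related. Exact independence of linear and quadratic statistics is a classical way to characterize the normal distribution (Geary 1936; Lukacs 1942, 1952; Kagan, Linnik, and Rao 1973). That theory fixes the statistics and identifies the error distribution, whereas we fix a nonnormal distribution and identify the designs. Conditional central limit theorems, such as those of Holst (1981), Dey and Terlov (2023), Gamboa and Venker (2025), and Cromwell and Venker (2026), condition on a fixed number of statistics. Here the number of linear constraints can be as large as $n-1$.

The third line is Bayesian, because the distribution of the residuals given the fit is a flat-prior posterior in $n-p$ dimensions. For fixed $n-p$, our high-leverage limit is a form of the classical theory of the Pitman estimator (Port and Stone 1974; Stone 1974). Normal approximations to an entire posterior of growing dimension need smooth likelihoods and dimension $o(\sqrt n)$ or smaller (Ghosal 1999; Katsevich 2023). Our result concerns $R$ alone, but for equal leverages it allows every $n-p=o(n)$ and assumes no smoothness. Recent limit theorems for posteriors that do not contract treat linear statistics under weak interactions (Lee, Deb, and Mukherjee 2025) or finitely many coordinates under Gaussian designs (Sáenz and Sur 2026). We know of no earlier necessary and sufficient condition on the design.

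Section 2 introduces the model. Section 3 states the results, and Section 4 gives examples. Section 5 lists what remains open. The main proofs are in the Appendix.

## 2. Penalized Regression and Leverage

Let $\mathbf Y=\mathbf X\beta_0+\epsilon$, where $\mathbf X$ is a nonrandom $n\times p$ matrix of rank $p<n$. Limits are taken along a sequence of designs. The errors $\epsilon_i$ are independent with a fixed common distribution, which has mean zero, variance one (without loss of generality), third moment $\mu_3$, and fourth moment $\mu_4<\infty$.

Let $P$ be the hat matrix and $Q=I-P$. Write
$$\nu=n-p,\qquad h_i=P_{ii},\qquad q_i=1-h_i,\qquad R=\epsilon^\top Q\epsilon .$$
The estimator $\hat\beta(\lambda)$ minimizes $\frac12\|\mathbf Y-\mathbf X\beta\|^2+\lambda\,\mathrm{pen}(\beta)$, where the penalty depends on the data only through $\mathbf X$ and $\mathbf X^\top\mathbf Y$. The path $\{\hat\beta(\lambda):\lambda\ge0\}$ generates the $\sigma$-field $\mathcal F=\sigma(P\epsilon)$ (Hu et al. 2019, Section 3.1). Let $\mathcal L_n$ be the conditional distribution of $R$ given $\mathcal F$.

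The path supplies a finite list of candidate fits. Candidate $k$ has $df_k$ nonzero coefficients and residual sum of squares $R+D_k$, where $df_k$ and $D_k\ge0$ are $\mathcal F$-measurable. The generalized information criterion with weight $w>0$ selects the minimizer of
$$(R+D_k)\exp(w\,df_k), \tag{1}$$
with ties broken by smaller $df_k$ and then by index. BIC has $w=\log(n)/n$. Let $p_k(w)$ be the conditional probability, given $\mathcal F$, that candidate $k$ is selected.

With $q=(q_1,\dots,q_n)^\top$, define
$$\Lambda_n=\frac1\nu\sum_i q_ih_i,\qquad \Theta_n=\frac1\nu\sum_iq_i^2h_i,\qquad \Xi_n=\frac1\nu\|Pq\|^2 .$$
Since $\sum_iq_i=\nu$, the index $\Lambda_n$ is the mean leverage when observations are weighted by their residual variances. It is at most $p/n$, with equality for equal leverages. The index $\Theta_n$ is small when most of this weight falls on leverages near zero or one. We have $\Theta_n\le\min(\Lambda_n,1-\Lambda_n)$, $\Xi_n\le1-\Lambda_n$, and
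$$\operatorname{var}(R)=\nu\{(1-\Lambda_n)(\mu_4-1)+2\Lambda_n\}.$$

The Fisher information of the errors is
$$J=\sup\big\{(E\psi'(\epsilon_1))^2/E\psi(\epsilon_1)^2:\ \psi\in C_c^\infty,\ E\psi(\epsilon_1)^2>0\big\}.$$
It is finite exactly when the errors have an absolutely continuous density $f$ whose score $\rho=-f'/f$ satisfies $E\rho(\epsilon_1)^2<\infty$, and then $J=E\rho(\epsilon_1)^2$ (Huber 1964). Let $\gamma=1/J$ and
$$\omega_*(x)=x-\gamma\rho(x),$$
with $\gamma=0$ and $\omega_*(x)=x$ if $J=\infty$. For finite $J$, integration by parts gives $E\epsilon_1\rho(\epsilon_1)=1$. In either case,
$$E\omega_*(\epsilon_1)^2=E\epsilon_1\omega_*(\epsilon_1)=1-\gamma .$$
In particular, $\gamma<1$ unless the errors are normal.

## 3. The Conditional Distribution of $R$

We first reduce the accuracy of selection probabilities to a statement about $\mathcal L_n$. We then characterize asymptotic independence and derive the limit under high leverage. Kolmogorov and total variation distances are denoted by $d_K$ and $d_{TV}$.

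### 3.1 Selection Probabilities From a Reference Distribution

For a distribution $G$ on $[0,\infty)$, let $p_k^G(w)$ be the selection probability computed as if $R$ had conditional distribution $G$.

**Lemma 1.** *Suppose that no candidate with the fewest degrees of freedom minimizes $D_k$. Then*
$$d_K(\mathcal L_n,G)\le\sup_{w>0}\max_k|p_k(w)-p_k^G(w)|\le2d_K(\mathcal L_n,G).$$

The hypothesis only excludes lists with no trade-off between fit and size. Define
$$K_n=E\,d_K\{\mathcal L_n,\mathcal L(R)\},$$
where $\mathcal L(R)$ is the marginal distribution. For nonrandom $G$ we have $d_K\{\mathcal L(R),G\}\le E\,d_K(\mathcal L_n,G)$, and hence $K_n\le2E\,d_K(\mathcal L_n,G)$. Thus, for lists covered by Lemma 1, some nonrandom reference distribution gives uniformly correct selection probabilities in the limit if and only if $K_n\to0$.

### 3.2 A Criterion for Asymptotic Independence

We use two conditions on the errors.

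**(A1)** Either $\mu_4\ne3$, or the errors are symmetric and not normal.

**(A2)** $J<\infty$, and $\{f>0\}$ is an interval.

**Proposition 1.** *Assume (A1), (A2), and $\nu\to\infty$. For any sequence of designs, the following are equivalent:*

*(i) $K_n\to0$;*

*(ii) $\operatorname{var}\{E(R\mid\mathcal F)\}=o(\nu)$;*

*(iii) $\Lambda_n+\mu_3^2\,\Xi_n\to0$.*

*When they hold, $E\,d_{TV}[\mathcal L_n,N\{\nu,\nu(\mu_4-1)\}]\to0$. The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) do not require (A2), and (iii) $\Rightarrow$ (i) does not require (A1).*

For symmetric errors the criterion is $\Lambda_n\to0$, whatever the shape of the distribution. It fails for every sequence of designs with equal leverages and $p/n\not\to0$, even if the errors match any given number of normal moments. On the other hand, it can hold with $p/n\to1$. Section 4.2 shows that neither (A1) nor the finiteness of $J$ can be dropped.

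### 3.3 Limiting Conditional Distribution Under High Leverage

Let $\chi^2_\nu(\Delta)$ denote the noncentral chi-square distribution with mean $\nu+\Delta$. The next result assumes neither (A1) nor (A2), and $\nu$ may be bounded or unbounded.

**Proposition 2.** *Suppose that the errors are not normal and $\Lambda_n\to1$. Then*
$$\frac{\operatorname{var}\{E(R\mid\mathcal F)\}}{\operatorname{var}(R)}\to\Big(1-\frac1J\Big)^2. \tag{2}$$
*In particular, $R-E(R\mid\mathcal F)=o_p(\sqrt\nu)$ if $J=\infty$. If $J<\infty$ and $\Delta_n=\max\{J\,E(R\mid\mathcal F)-\nu,\,0\}$, then*
$$E\,d_{TV}\{\mathcal L_n,\ J^{-1}\chi_\nu^2(\Delta_n)\}\to0,\qquad d_K\{\mathcal L(\Delta_n),\ (J-1)\chi^2_\nu\}\to0. \tag{3}$$

The idea is as follows. When an observation has leverage near one, $(P\epsilon)_i$ is a slightly shifted copy of $\epsilon_i$. To first order, small shifts do not affect sums of a function orthogonal to the score. In the decomposition $Q\epsilon=Q\omega_*(\epsilon)+\gamma Q\rho(\epsilon)$, the path therefore reveals the first term and leaves the second random.

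The following result makes this precise and interpolates between Propositions 1 and 2. Define
$$\Omega_n=\sum_{i\ne j}Q_{ij}\,\omega_*(\epsilon_i)\,\omega_*(\epsilon_j),\qquad s_n^2=\nu\{(1-\Lambda_n)(\mu_4-1)+2\Lambda_n\gamma(2-\gamma)\}.$$

**Proposition 3.** *Suppose that $J<\infty$, that $\Theta_n+\mu_3^2\Xi_n\to0$, and that either (A2) holds or $\Lambda_n\to1$. Then*
$$E\{E(R\mid\mathcal F)-\nu-\Omega_n\}^2=o(\nu). \tag{4}$$
*If also $\nu\to\infty$, then $E\,d_{TV}[\mathcal L_n,N\{E(R\mid\mathcal F),s_n^2\}]\to0$.*

**Remark 1.** Conditional probabilities are evaluated at the true $\beta_0$. The quantity $E(R\mid\mathcal F)$ is a function of $\mathbf X\{\hat\beta(0)-\beta_0\}$ and is not a statistic. These results describe the selection probabilities that one would like to estimate. They do not give a way to compute $R$ from the path when $\beta_0$ is unknown.

## 4. Illustrative Examples

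### 4.1 Nearly Saturated Designs

A two-level orthogonal design has $\Lambda_n=p/n$, so Proposition 2 applies whenever $\nu=o(n)$. Table 1 gives the limit in Equation (2).

**Table 1.** Limiting fraction of $\operatorname{var}(R)$ explained by the path when $\Lambda_n\to1$.

| Standardized errors | $J$ | Fraction |
|---|---|---|
| Normal | $1$ | $0$ |
| Student $t_5$ | $5/4$ | $1/25$ |
| Laplace | $2$ | $1/4$ |
| Gamma, shape 3 | $3$ | $4/9$ |
| Uniform, exponential, or discrete | $\infty$ | $1$ |

Lemma 1 takes the worst case over $w$. The effect also appears for BIC itself, with any penalty.

**Corollary 1.** *Let $\nu$ be fixed, $\Lambda_n\to1$, and $\beta_0=0$, and let the errors have a bounded density. Suppose that the design has an intercept and that the candidates include the intercept-only and least squares fits. Let $\pi_n$ be the conditional probability that BIC selects more than $n/2$ coefficients, and let $W\sim\chi^2_\nu$. Then $\pi_n$ converges in distribution to*
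$$\Pr\big[\chi^2_\nu\{(J-1)W\}<J\ \big|\ W\big]\ \text{ if }J<\infty,\qquad\text{and to}\quad \mathbb 1(W<1)\ \text{ if }J=\infty .$$

For $\nu=1$, the limit is the constant $0.683$ under normal errors. Under Laplace errors it is random and ranges from $0$ to $0.843$. Under uniform errors it is either zero or one.

### 4.2 The Conditions of Proposition 1

*Condition (A1) cannot be replaced by nonnormality.* Let $B$ have mean zero and take the values $a>0$ and $-1/a$, where $(a-1/a)^2=2$. Its variance is one. For independent copies, $(B_1+B_2)^2$ has mean two and equals two whenever $B_1\ne B_2$. Hence $E\{(B_1+B_2)^2\mid B_1-B_2\}=2$.

Let $\epsilon_i=(B_i+N_i)/\sqrt2$ with independent standard normal $N_i$, so that (A2) holds. Since $N_1+N_2$ is independent of $(B_1,B_2,N_1-N_2)$, we also have $E\{(\epsilon_1+\epsilon_2)^2\mid\epsilon_1-\epsilon_2\}=2$. Take the columns of $\mathbf X$ to be the contrasts within $n/2$ disjoint pairs. Given $\mathcal F$, the variable $R$ is a sum of independent terms with mean one. The law of large numbers and Lindeberg's theorem, applied conditionally, give $K_n\to0$. Yet $\Lambda_n=1/2$.

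*Finite information is needed.* Let $J=\infty$ and $\mu_4>1$. Take $\nu$ blocks of $m+1$ observations, with the residual space of each block spanned by
$$u=(\sqrt{1-c^2},\,c/\sqrt m,\dots,c/\sqrt m)^\top .$$
Then $\Lambda_n\le2c^2$ and $\Xi_n\le4c^2$. By the definition of $J$, there are functions $\psi\in C_c^\infty+\mathbb R$ with $E\psi(\epsilon_1)=0$, $E\psi'(\epsilon_1)=1$, and arbitrarily small variance. Summing over the last $m$ observations of a block, Taylor's theorem gives
$$m^{-1/2}\sum_i\psi\{(P\epsilon)_i\}=m^{-1/2}\sum_i\psi(\epsilon_i)-c\,u^\top\epsilon+o_p(1)\qquad(m\to\infty).$$
Thus $P\epsilon$ determines $u^\top\epsilon$ to any desired accuracy. Let $\nu\to\infty$ and $c\to0$, with $m$ growing fast enough. Then (iii) holds, and $R$ is asymptotically normal with variance $\nu(\mu_4-1)$. But $R$ is within $o_p(1)$ of a function of the path, so (i) fails.

## 5. Conclusion

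With nonnormal errors, the hat matrix decides whether the solution path can be treated as uninformative about the residual variance. For regular symmetric errors this is justified exactly when $\Lambda_n\to0$. When $\Lambda_n\to1$, the strength of the dependence is set by the Fisher information.

Two questions remain open. When $\Theta_n$ stays away from zero, we prove dependence but do not identify the conditional distribution. We also do not know whether the interval assumption in (A2) can be removed.

## Appendix: Proofs and Technical Details

Functions act on vectors coordinatewise, $\circ$ is the coordinatewise product, $\mathbf e_j$ is a coordinate vector, and $\|\cdot\|_2$ is the $L^2$ norm. For a function $\alpha$ we write $E\alpha=E\alpha(\epsilon_1)$ and $\|\alpha\|_2=\|\alpha(\epsilon_1)\|_2$, and call $\alpha$ centered if $E\alpha=0$. Constants never depend on the design. Let $y=P\epsilon$ and $r=Q\epsilon$.

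Because $Q$ is a projection, $\sum_jQ_{ij}^2=q_i$ and $\sum_{j\ne i}Q_{ij}^2=q_ih_i$. For centered $\alpha,\beta$ and scalar or vector coefficients $B_{ij}$,
$$E\Big\|\sum_{i\ne j}B_{ij}\alpha(\epsilon_i)\beta(\epsilon_j)\Big\|^2\le2\|\alpha\|_2^2\|\beta\|_2^2\sum_{i\ne j}\|B_{ij}\|^2, \tag{A.1}$$
since terms with different unordered pairs $\{i,j\}$ are orthogonal.

Define the symmetric bilinear form $[\alpha,\beta]=\sum_{i\ne j}Q_{ij}\alpha(\epsilon_i)\beta(\epsilon_j)$, and let $\iota(x)=x$. Then $\Omega_n=[\omega_*,\omega_*]$, and
$$R-\nu=\sum_iq_i(\epsilon_i^2-1)+[\iota,\iota],\qquad \operatorname{cov}(R,\Omega_n)=\operatorname{var}(\Omega_n)=2\nu\Lambda_n(1-\gamma)^2. \tag{A.2}$$

*Proof of Lemma 1.* The criteria (1) are linear in $R$, so each candidate is selected on an interval of values of $R$. This gives the upper bound.

Among the candidates with the fewest degrees of freedom, only the first with smallest $D_k$ can be selected. Label it 1. It is selected exactly when $R\ge b(w)$, where
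$$b(w)=\max_{k:\,df_k>df_1}\frac{D_1-D_k\exp\{w(df_k-df_1)\}}{\exp\{w(df_k-df_1)\}-1}.$$
This function is continuous. It tends to $\infty$ as $w\to0$ because some $D_k<D_1$, and it has a nonpositive limit as $w\to\infty$. It therefore takes every positive value, which gives the lower bound. $\square$

### A.1 The Part of $R$ Determined by the Path

**Lemma A.1.** *Suppose that $H(\epsilon)\in L^2$ and $|H(\epsilon+t\mathbf e_j)-H(\epsilon)|\le(|t|+t^2)Z_j(\epsilon)$ for all $t$ and $j$. Then $\operatorname{var}H(\epsilon)\le C\sum_jEZ_j^2$.*

*Proof.* Let $v_j$ be the conditional variance of $H$ given all errors except $\epsilon_j$. It is at most the mean squared change in $H$ when the current value of $\epsilon_j$ is replaced by an independent copy. Since $\mu_4<\infty$, this gives $v_j\le CZ_j^2$ on $\{|\epsilon_j|\le2\}$. That event is independent of $v_j$ and has probability at least $3/4$, so $Ev_j\le CEZ_j^2$. Now apply the inequality $\operatorname{var}H\le\sum_jEv_j$ of Efron and Stein (1981). $\square$

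Let $\mathcal C=C_c^\infty+\mathbb R$ and $\mathcal W=\{\omega\in\mathcal C:E\omega=E\omega'=0\}$.

**Lemma A.2.** *Let $\omega\in\mathcal W$, $0<\delta\le1$, and $L=\{i:q_i\le\delta\}$. Let $\Pi$ be the coordinate projection onto $L$, and let $A=\Pi Q\Pi$. With $C$ depending only on $\omega$ and the error distribution,*
$$E\|A\omega(y)-A\omega(\epsilon)\|^2\le C\delta\nu, \tag{A.3}$$
$$\operatorname{var}\{\omega(y)^\top A\omega(y)-\omega(\epsilon)^\top A\omega(\epsilon)\}\le C\Big(\delta\nu+\sum_{j\notin L}q_jh_j\Big). \tag{A.4}$$

*Proof.* Put $b=A\omega(y)$ and $b^0=A\omega(\epsilon)$. Both vanish outside $L$. We will use
$$\sum_{i\in L}q_i^2\le\delta\nu,\qquad Er_i^4+E(b_i^0)^4\le Cq_i^2. \tag{A.5}$$

We first show that, for $z=r$ and for $z=b^0$,
$$E\|Q\Pi\{\omega'(\epsilon)\circ z\}\|^2\le C\delta\nu. \tag{A.6}$$
In both cases $z_i=\sum_kB_{ik}\beta(\epsilon_k)$, with $\beta$ centered, $|B_{ii}|\le q_i$, and $\sum_kB_{ik}^2\le q_i$. The terms with $k=i$ contribute at most $C\sum_{i\in L}q_i^2$, because $Q$ is a contraction. The other terms sum to
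$$\sum_{i\in L}\sum_{k\ne i}B_{ik}\,\omega'(\epsilon_i)\beta(\epsilon_k)\,Q\mathbf e_i .$$
Since $\omega'$ is centered and $\|Q\mathbf e_i\|^2=q_i$, inequality (A.1) gives the same bound for them. This proves (A.6).

Now $\omega(y_i)-\omega(\epsilon_i)=-\omega'(\epsilon_i)r_i+O(r_i^2)$, so (A.3) follows from (A.5) and (A.6).

For (A.4), replace $\epsilon$ by $\epsilon+t\mathbf e_j$. This changes $y$ by $t\mathbf e_j-tQ\mathbf e_j$. Let $d$ and $d^0$ be the resulting changes in $\Pi\omega(y)$ and $\Pi\omega(\epsilon)$. The variable in (A.4) changes by
$$2(b^\top d-b^{0\top}d^0)+\|Qd\|^2-\|Qd^0\|^2 .$$
For $i\in L\setminus\{j\}$ we have $d_i^0=0$ and
$$|d_i|\le C|tQ_{ij}|,\qquad d_i=-tQ_{ij}\omega'(y_i)+O(t^2Q_{ij}^2).$$
If $j\in L$, we also have
$$|d_j|+|d_j^0|\le C|t|,\qquad |d_j-d_j^0|\le C|t|(|r_j|+q_j).$$
It follows that $\|Qd\|^2+\|Qd^0\|^2\le Ct^2m_j$, where $m_j=q_j$ for $j\in L$ and $m_j=q_jh_j$ otherwise. Hence Lemma A.1 applies with $Z_j$ equal to a constant times
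$$|b_j-b_j^0|+|b_j^0|(|r_j|+q_j)+\big|[Q\{\omega'(y)\circ b\}]_j\big|+\sum_i|b_i|Q_{ij}^2+m_j .$$

For each of the first four terms, the expected sum of squares over $j$ is at most $C\delta\nu$. For the first two, use (A.3) and (A.5). For the third, use these together with (A.6) and
$$\|Q\{\omega'(y)\circ b\}\|\le C\|b-b^0\|+C\|r\circ b^0\|+\|Q\{\omega'(\epsilon)\circ b^0\}\| .$$
For the fourth, the Cauchy–Schwarz inequality gives
$$\sum_j\Big(\sum_i|b_i|Q_{ij}^2\Big)^2\le\sum_iq_ib_i^2\le\delta\|b\|^2,$$
and $E\|b\|^2\le C\nu$. Finally, $\sum_jm_j^2\le\delta\nu+\sum_{j\notin L}q_jh_j$. $\square$

**Lemma A.3.** *The function $\omega_*$ is an $L^2$ limit of functions in $\mathcal W$. If $\Theta_n\to0$, then $\|\Omega_n-E(\Omega_n\mid\mathcal F)\|_2=o(\sqrt\nu)$.*

*Proof.* Take $\psi\in\mathcal C$ close to $\omega_*$ in $L^2$, and $\psi_0\in\mathcal C$ with $E\psi_0'=1$. After centering, $\psi-(E\psi')\psi_0$ belongs to $\mathcal W$. If $J<\infty$, keep $\psi_0$ fixed and note that $E\psi'=E(\psi\rho)$ is close to $E(\omega_*\rho)=0$. If $J=\infty$, first fix $\psi$ and then choose $\psi_0$ with $\|\psi_0\|_2$ as small as needed. This proves the first claim.

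Fix $\omega\in\mathcal W$ and apply Lemma A.2 with $\delta=\max(\Theta_n^{1/2},1/n)$. Then
$$\sum_{j\notin L}q_jh_j\le\nu\Theta_n/\delta\le\delta\nu .$$
By (A.1) and (A.5), $\omega(\epsilon)^\top A\omega(\epsilon)-[\omega,\omega]$ has variance $O(\delta\nu)$. By (A.4), $[\omega,\omega]$ is therefore within $o(\sqrt\nu)$ in $L^2$ of a constant plus $\omega(y)^\top A\omega(y)$, which is $\mathcal F$-measurable. Finally, (A.1) gives
$$\|\Omega_n-[\omega,\omega]\|_2\le\sqrt{2\nu}\,\|\omega_*-\omega\|_2\,\|\omega_*+\omega\|_2 .$$
Let $n\to\infty$ and then $\omega\to\omega_*$. $\square$

### A.2 The Part of $R$ Left Random

Call integrable random variables $(S,\tau)$ *admissible* if
$$E\{S\,F(R)\,V\}=E\{\tau F'(R)\,V\} \tag{A.7}$$
for all bounded $\mathcal F$-measurable $V$ and all bounded $C^1$ functions $F$ with bounded derivative. Sums of admissible pairs are admissible. Taking $F=1$ shows that $E(S\mid\mathcal F)=0$.

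The next lemma is a conditional version of the Stein kernel bound (Cacoullos, Papathanasiou, and Utev 1994).

**Lemma A.4.** *If $(S,\tau)$ is admissible, $T$ is $\mathcal F$-measurable, and $s>0$, then*
$$E\,d_{TV}\{\mathcal L_n,N(T,s^2)\}\le 2s^{-1}E|R-T-S|+2s^{-2}E|\tau-s^2| .$$

*Proof.* Apply (A.7) to a countable $C^1$-dense family of compactly supported $F$. By dominated convergence, for almost every value of $y$ the identity $E\{SF(R)\mid\mathcal F\}=E\{\tau F'(R)\mid\mathcal F\}$ then holds for all $F$ at once.

Let $N$ be standard normal. For continuous $\phi:\mathbb R\to[0,1]$, Stein's equation $F'(z)-zF(z)=\phi(z)-E\phi(N)$ has a $C^1$ solution with $|F|\le2$ and $|F'|\le2$ (Nourdin and Peccati 2012, Section 3.3). With $Z=(R-T)/s$,
$$E\{\phi(Z)\mid\mathcal F\}-E\phi(N)=E\{(1-\tau/s^2)F'(Z)-s^{-1}(R-T-S)F(Z)\mid\mathcal F\}.$$
Take the supremum over $\phi$ and then the expectation. $\square$

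**Lemma A.5.** *Under the assumptions of Proposition 3, for each $\eta\in(0,1)$ there are admissible pairs such that, for all large $n$,*
$$\|R-\nu-\Omega_n-S\|_2\le C\eta\sqrt\nu,\qquad \|\tau-s_n^2\|_2\le C\eta\nu+C_\eta\sqrt\nu,$$
*where $C$ does not depend on $\eta$.*

*Proof.* Let $a$ be bounded and $g\in L^2$, with $af$ absolutely continuous and $(af)'=-gf$. For $c\in[0,1]^n$ define
$$S=\sum_iq_ic_i\,g(\epsilon_i)+\sum_{i\ne j}Q_{ij}c_j\,\rho(\epsilon_i)a(\epsilon_j),\qquad \tau=2\epsilon^\top Q\{c\circ a(\epsilon)\}. \tag{A.8}$$
This pair is admissible. To see this, let $H=F(R)V(P\epsilon)$ with $V\in C_c^\infty(\mathbb R^n)$, and let $v=Q\{c\circ a(\epsilon)\}$. Since $Pv=0$, we have $v^\top\nabla H=\tau F'(R)V$. Integration by parts in each coordinate gives $E(v^\top\nabla H)=E(SH)$. The identity extends to bounded measurable $V$, because smooth test functions determine a finite signed measure.

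Put $a_*=\gamma(\iota+\omega_*)$. Since $\iota-\omega_*=\gamma\rho$, Equation (A.2) gives
$$R-\nu-\Omega_n=[\rho,a_*]+\sum_iq_i(\epsilon_i^2-1). \tag{A.9}$$
We construct one pair for each term on the right.

*The first term.* Choose a centered $a\in\mathcal C$ with $\|a-a_*\|_2\le\eta$. Take $g=a\rho-a'$, which is centered, and $c_i=h_i$. Then (A.8) gives
$$S_1=[\rho,a]+\sum_iq_ih_i\,g(\epsilon_i)-\sum_{i\ne j}Q_{ij}q_j\,\rho(\epsilon_i)a(\epsilon_j).$$
The last two sums have squared $L^2$ norm at most $C_\eta\nu\Theta_n$. Thus $\|S_1-[\rho,a_*]\|_2\le C\eta\sqrt\nu$ for large $n$. Since $E(\iota a_*)=\gamma(2-\gamma)$,
$$E\tau_1=2\nu\Lambda_n\{\gamma(2-\gamma)+O(\eta)\},\qquad \operatorname{var}(\tau_1)\le C_\eta\nu .$$

*The second term.* If $\Lambda_n\to1$, this term is $o(\sqrt\nu)$ in $L^2$, and we take $S_2=\tau_2=0$. Otherwise (A2) holds. Choose a centered continuous $g$, compactly supported in $\{f>0\}$, with $\|g-(\iota^2-1)\|_2\le\eta$. Set
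$$a(x)=f(x)^{-1}\int_x^\infty gf$$
on the convex hull of the support of $g$, and $a=0$ elsewhere. Because $\{f>0\}$ is an interval, $a$ is bounded. Moreover,
$$Ea=E(\iota g)=\mu_3+O(\eta),\qquad 2E(\iota a)=E(\iota^2g)=\mu_4-1+O(\eta).$$
Take $c=q$, and let $d=Qq-q\circ q=q\circ h-Pq$. Then (A.8) gives
$$S_2=\sum_iq_i^2g(\epsilon_i)+(Ea)\,d^\top\rho(\epsilon)+\sum_{i\ne j}Q_{ij}q_j\,\rho(\epsilon_i)\{a(\epsilon_j)-Ea\}.$$
The first sum is within $(\eta+C\Theta_n^{1/2})\sqrt\nu$ of $\sum_iq_i(\epsilon_i^2-1)$ in $L^2$. The last has squared norm at most $C_\eta\nu\Theta_n$. For the middle term, $\|d\|\le(\Theta_n^{1/2}+\Xi_n^{1/2})\sqrt\nu\le2\sqrt\nu$ and $\mu_3^2\Xi_n\to0$, so its norm is at most $\{C\eta+o(1)\}\sqrt\nu$. Also,
$$E\tau_2=\nu(1-\Lambda_n)\{\mu_4-1+O(\eta)\},\qquad \operatorname{var}(\tau_2)\le C_\eta\nu,$$
where the variance bound uses (A.1) and $\|Qq\|^2\le\nu$.

By (A.9), the pair $(S_1+S_2,\tau_1+\tau_2)$ has the required properties. $\square$

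*Proof of Proposition 3.* Take conditional expectations in the first bound of Lemma A.5, and use $E(S\mid\mathcal F)=0$ and Lemma A.3. Since $\eta$ is arbitrary, this proves (4).

For the second claim, apply Lemma A.4 with $T=E(R\mid\mathcal F)$ and $s=s_n$. The ratio $s_n^2/\nu$ is bounded away from zero because $\mu_4>1$ and $\gamma>0$. By (4) and Lemma A.5, the resulting bound has upper limit at most $C\eta$ as $\nu\to\infty$. $\square$

*Proof of Proposition 2.* Since $\Lambda_n\to1$, we have $\Theta_n\to0$, $\Xi_n\to0$, and $\operatorname{var}(R)\sim2\nu$. If $J=\infty$, then $\|R-\nu-\Omega_n\|_2=o(\sqrt\nu)$ by (A.2), and Lemma A.3 gives (2). If $J<\infty$, then (2) follows from (4) and (A.2). For (3), by passing to subsequences it suffices to treat diverging $\nu$ and constant $\nu$.

*Diverging $\nu$.* A quadratic form with zero diagonal in iid centered variables of finite positive variance is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero (de Jong 1987). The matrix $Q-\operatorname{diag}(q)$ has operator norm at most one and squared Frobenius norm $\nu\Lambda_n$. By (4), therefore,
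$$\frac{\Delta_n/(J-1)-\nu}{\sqrt{2\nu}}\to N(0,1)$$
in distribution. This proves the second part of (3).

For a standard normal vector $N$ in $\mathbb R^\nu$ and a fixed vector $m$, Gaussian integration by parts gives the unconditional form of (A.7) for the variable $\|N+m\|^2$, with $S$ its centered value and $\tau=2(N+2m)^\top(N+m)$. Here $E\tau=2\nu+4\|m\|^2$ and $\operatorname{var}(\tau)=8\nu+36\|m\|^2$. The bound of Lemma A.4 then gives
$$d_{TV}\{\chi^2_\nu(\Delta),N(\nu+\Delta,2\nu+4\Delta)\}\le C\nu^{-1/2}\quad\text{for all }\Delta\ge0 .$$
With probability tending to one, $\gamma(\nu+\Delta_n)=E(R\mid\mathcal F)$. Also $\gamma^2(2\nu+4\Delta_n)/s_n^2\to1$ in probability. The first part of (3) now follows from Proposition 3.

*Constant $\nu$.* Here $\max_iq_i\to0$. Write $Q=UU^\top$ with $U^\top U=I_\nu$, and put
$$\xi=U^\top\epsilon,\qquad m=E\{U^\top\omega_*(\epsilon)\mid\mathcal F\}.$$
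Apply (A.3) with $\delta=\max_iq_i$, so that $A=Q$, and approximate $\omega_*$ as in Lemma A.3. This gives $E\|U^\top\omega_*(\epsilon)-m\|^2\to0$.

Given $y$, the density of $\xi$ at $z$ is proportional to $\prod_if\{(y+Uz)_i\}$. For almost every $y$, its square root belongs to the Sobolev space $H^1$, and its logarithmic gradient is $-U^\top\rho(y+Uz)$. The Gaussian logarithmic Sobolev inequality (Gross 1975) bounds relative entropy with respect to $N(m,\gamma I)$ by $\gamma/2$ times the relative Fisher information. The expected relative entropy is therefore at most
$$\frac\gamma2E\Big\|\frac{\xi-m}\gamma-U^\top\rho(\epsilon)\Big\|^2=\frac1{2\gamma}E\|U^\top\omega_*(\epsilon)-m\|^2\to0 .$$
Since $R=\|\xi\|^2$, Pinsker's inequality gives $E\,d_{TV}\{\mathcal L_n,\gamma\chi^2_\nu(J\|m\|^2)\}\to0$.

Lindeberg's theorem gives $m\to N\{0,(1-\gamma)I_\nu\}$ in distribution. The weak law of large numbers gives $\sum_iq_i\omega_*(\epsilon_i)^2\to\nu(1-\gamma)$ in probability, so (4) implies $\Delta_n=J\|m\|^2+o_p(1)$. Both parts of (3) follow, because the noncentral chi-square distribution is continuous in its noncentrality in total variation. $\square$

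### A.3 Necessity of the Leverage Condition

For any $\mathcal F$-measurable $T\in L^2$,
$$\operatorname{cov}(R,T)^2\le\operatorname{var}\{E(R\mid\mathcal F)\}\operatorname{var}(T). \tag{A.10}$$
The characteristic function calculation in the next proof adapts the method of Lukacs (1942).

**Lemma A.6.** *Assume (A1). For each $\eta>0$ there is $c_\eta>0$ such that $\operatorname{var}\{E(R\mid\mathcal F)\}\ge c_\eta\nu$ for every design with $\Theta_n\ge2\eta$.*

*Proof.* Let $M=\{i:h_i\ge\eta,\ q_i\ge\eta\}$. The other indices contribute at most $\eta$ to $\Theta_n$, so $|M|\ge\eta\nu$. By (A.10), it suffices to find an $\mathcal F$-measurable $T$ with $\operatorname{var}(T)\le C|M|$ and $|\operatorname{cov}(R,T)|\ge c|M|$, where $c>0$ may depend on $\eta$.

Suppose first that $\mu_4\ne3$, and take $T=\sum_{i\in M}y_i^2$. The matrix of this quadratic form in $\epsilon$ has squared Frobenius norm at most $|M|$, so $\operatorname{var}(T)\le C|M|$. Since $PQ=0$,
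$$|\operatorname{cov}(R,T)|=|\mu_4-3|\sum_{i\in M}\sum_jq_jP_{ij}^2\ge|\mu_4-3|\,\eta^3|M| .$$

Now suppose that the errors are symmetric and not normal, with characteristic function $\varphi$. The normal distribution is determined by its moments. Hence there is a smallest $k\ge2$ such that $E\epsilon_1^{2k}$, possibly infinite, differs from $EN^{2k}$, where $N$ is standard normal.

Let $D(s)=\varphi(s)-\exp(-s^2/2)$. Then $D^{(l)}(s)=o(|s|^{2k-2-l})$ as $s\to0$, for $l=0,1,2$. The Taylor remainder
$$\kappa(z)=(-1)^{k-1}\Big\{\cos z-\sum_{l=0}^{k-2}\frac{(-1)^lz^{2l}}{(2l)!}\Big\}$$
lies between $0$ and $z^{2k-2}/(2k-2)!$, and is asymptotic to the latter at zero. Because the lower moments agree,
$$(-1)^kD''(s)=E\{\epsilon_1^2\kappa(s\epsilon_1)\}-E\{N^2\kappa(sN)\}.$$
By dominated convergence or Fatou's lemma, $D''(s)/s^{2k-2}$ has a nonzero limit, possibly infinite.

Near zero define $\zeta(s)=s+\varphi'(s)/\varphi(s)$. Differentiating $\log\{1+D(s)\exp(s^2/2)\}$ twice gives
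$$\zeta'(s)=D''(s)\{1+o(1)\}+o(s^{2k-2}).$$
Thus $\zeta(0)=\zeta'(0)=0$, the function $\zeta'$ has one sign in a punctured neighborhood of zero, and there
$$|\zeta'(s)|\ge c\,s^{2k-2},\qquad \zeta'(s)=o(s^{2k-4}). \tag{A.11}$$

Let $i\in M$ and $u=tP\mathbf e_i$ with $0<t\le1$ small, so that $\|u\|\le t$ and $Qu=0$. Apply $-\sum_{j,l}Q_{jl}\partial_j\partial_l$ to the identity $E\cos(u^\top\epsilon)=\prod_j\varphi(u_j)$, and then use $Qu=0$. This gives
$$\operatorname{cov}\{R,\cos(ty_i)\}=-\prod_j\varphi(u_j)\Big\{\sum_jq_j\zeta'(u_j)+\zeta(u)^\top Q\zeta(u)\Big\}.$$
The product is at least $1-t^2/2$. By (A.11), the terms of the sum have one sign, and the term $j=i$ has absolute value at least $c\eta(\eta t)^{2k-2}$. On the other hand,
$$0\le\zeta(u)^\top Q\zeta(u)\le t^2\sup_{|s|\le t}\zeta'(s)^2=o(t^{4k-6})=o(t^{2k-2}),$$
uniformly over designs. Fix $t$ small enough, depending only on $\eta$ and the error distribution. The covariances for $i\in M$ then have a common sign and are bounded away from zero.

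Take $T=\sum_{i\in M}\cos(ty_i)$, so that $|\operatorname{cov}(R,T)|\ge c|M|$. Lemma A.1 applies with
$$Z_j=\Big|\sum_{i\in M}P_{ij}\sin(ty_i)\Big|+\sum_{i\in M}P_{ij}^2 .$$
Since $P$ is a projection, $\sum_jZ_j^2\le4|M|$. Hence $\operatorname{var}(T)\le C|M|$. $\square$

*Proof of Proposition 1.* *(i) implies (ii).* Let $Z=(R-\nu)/\sqrt\nu$. In (A.2), approximate $\iota$ and $\iota^2-1$ in $L^2$ by bounded centered functions. This changes $Z$ by a uniformly small amount in $L^2$ and produces variables with uniformly bounded fourth moments. Hence $Z^2$ is uniformly integrable over designs.

Let $Z_b$ be $Z$ clipped to $[-b,b]$. Then
$$|E(Z_b\mid\mathcal F)-EZ_b|\le2b\,d_K\{\mathcal L_n,\mathcal L(R)\},$$
which tends to zero in $L^2$ under (i). Letting $b\to\infty$ gives (ii).

*(ii) implies (iii).* The variable $T=q^\top P\epsilon$ has variance $\nu\Xi_n$ and covariance $\mu_3\nu\Xi_n$ with $R$. By (A.10), $\mu_3^2\Xi_n\to0$. By Lemma A.6, $\Theta_n\to0$. Lemma A.3 and (A.2) then give
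$$2\nu\Lambda_n(1-\gamma)^2=\operatorname{cov}(R,\Omega_n)=\operatorname{cov}\{E(R\mid\mathcal F),\Omega_n\}+o(\nu)=o(\nu).$$
Under (A1) we have $\gamma<1$, so $\Lambda_n\to0$.

*(iii) implies (i).* Since $\Theta_n\le\Lambda_n$, Proposition 3 applies. By (A.2), $\|\Omega_n\|_2=o(\sqrt\nu)$. Also $s_n^2/\nu\to\mu_4-1$. This gives the stated total variation limit, which implies (i). $\square$

### A.4 Selection by BIC

*Proof of Corollary 1.* Here $\mathbf Y=\epsilon$. Consider a candidate with support $M$, and let $k=n-|M|$. BIC minimizes $B=n^{-k/n}\,\mathrm{RSS}$, where RSS is the candidate's residual sum of squares. If $P_M$ projects onto the columns in $M$, then
$$\mathrm{RSS}\ge\|(I-P_M)\epsilon\|^2\ge R .$$
The least squares fit has $B\le R$, and the intercept-only fit has $B\le1+o_p(1)$. We bound $B$ from below, uniformly over each of three ranges.

*Large models, $k\le n/\log^2n$.* Here $B\ge R\exp(-1/\log n)$.

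*Small models, $|M|\le n/\sqrt{\log n}$.* Split each error into a bounded centered part and a remainder of arbitrarily small variance. The unit spheres of the column spaces in this range have $1/2$-nets of total size $\exp\{o(n)\}$. Hoeffding's inequality for the bounded part and the law of large numbers for the remainder give $\max_M\|P_M\epsilon\|^2=o_p(n)$. Hence $B\ge1-o_p(1)$.

*The remaining models.* For independent coordinates with uniformly bounded densities and any orthogonal projection $\Pi$ of rank $k$,
$$\Pr(\|\Pi\epsilon\|\le t\sqrt k)\le(Ct)^k$$
(Rudelson and Vershynin 2015). There are at most $(3n/k)^k$ supports for each $k$. Take $t=k/(6Cn)$ and sum over $k>n/\log^2n$. With probability tending to one, every candidate in this range has $B\ge c(k/n)^3n^{1-k/n}$. This bound tends to infinity uniformly over the range.

By Lindeberg's theorem, $R\to\chi^2_\nu$ in distribution, and this limit has no atom at one. The event that BIC selects more than $n/2$ coefficients therefore differs from $\{R<1\}$ by an event of vanishing probability. Thus $\pi_n=\Pr(R<1\mid\mathcal F)+o_p(1)$. The result follows from Proposition 2 for nonnormal errors, and from exact independence for normal errors. $\square$
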